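# Weighted Empirical Risk Minimization under Long-Range Dependence: Exact Pathwise Rates by Block Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Moldavskaya's exact law of the iterated logarithm for weighted empirical risk minimization on long-memory Gaussian data, including the Bahadur representation and the functional cluster set. We cut the sample into finitely many blocks and replace the loss gradient on each block by a power of the block's Gaussian average. The error is controlled by dominated convergence and one maximal inequality, and what remains is a statement about scalar Gaussian sequences. No earlier iterated-logarithm theorem is used, and all chaos ranks are treated together. The proof needs no spectral density and no smoothness of the weights. It also extends the admissible range of the weight exponent from $2\kappa+\alpha m<1$ to $2\kappa+\alpha m<2$.

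## 1. Introduction

When a model is fitted to a single time series with nonsummable correlations, the largest recurrent errors of the fitted parameter depend on the memory of the data, on the nonlinearity of the loss, and on the weights given to the observations. Moldavskaya (2026b) determined these errors exactly. We ask how directly her theorem can be derived from the decay of the covariance.

The observations are functions of a finite window of a stationary Gaussian sequence $\{X_t\}$ whose covariance is regularly varying with index $-\alpha$. The estimator $\widehat\theta_n$ minimizes an empirical risk with weights $a_t=t^{-\kappa}L_a(t)$ of total mass $W_n$. At the population minimizer $\theta_0$, the risk has Hessian $V$, and the loss gradient has Wiener-chaos rank $m$ and low-frequency coefficient $\mathcal J$. With $H_m$ the $m$th Hermite polynomial, put
$$
T_n=\sum_{t=1}^n a_tH_m(X_t),\qquad B_n^2=\operatorname{Var}T_n,\qquad L_n=2\log\log n,\qquad A_n=B_nL_n^{m/2}.
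$$
The main result of Moldavskaya (2026b, Theorems 4.2, 4.3 and 5.1) is that, almost surely,
$$
W_n(\widehat\theta_n-\theta_0)=-V^{-1}\mathcal J\,T_n+o(A_n),
\qquad
\limsup_{n\to\infty}\frac{W_n\|\widehat\theta_n-\theta_0\|}{A_n}=\|V^{-1}\mathcal J\|\,\Lambda,
$$
and that for $m\ge2$ the normalized learning trajectory has cluster set $-V^{-1}\mathcal J\,\mathcal K_T$. The constant $\Lambda$ and the set $\mathcal K_T$ are defined in Section 2.5.

The original proof first reduces the finite-lag score to $T_n$. It then imports the weighted law of the iterated logarithm (LIL) for $T_n$ from Moldavskaya (2026a), where most of the difficulty lies. For $m\ge2$, that paper proves convergence of discrete spectral kernels, with Abel summation and separate high-frequency estimates. It then combines finite-rank approximation, a Kochen–Stone argument, Borell–Tsirelson bounds and maximal inequalities. Rank one has its own proof. Later work (Moldavskaya, 2026c,d) takes this LIL as an input, and we know of no other proof of it. Our argument replaces both stages.

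For constant weights, Taqqu (1977) proved the strong reduction to the leading chaos and the functional LIL at rank one. Mori and Oodaira (1986, 1987) treated higher ranks; see also Goodman and Kuelbs (1993). We share with Mori and Oodaira, and with Moldavskaya, the general plan of approximating a chaos by a continuous function of Gaussian variables. Approximation by Wick powers of a smoothed field is also classical. It goes back to constructive field theory (Nelson, 1966) and appears in Pipiras and Taqqu (2010) and Xu (2018). Our contribution is to apply it to the discrete sequence itself, and to measure the error in a norm that handles the lags, the weights and the finite-dimensional approximation at once.

The proof has three steps.

1. Split $\{1,\dots,n\}$ into $K$ equal blocks, and replace the leading chaos of the gradient by $\mathcal J$ times the $m$th Wick power of the block average of $X$. The rescaled covariance kernel of the error tends to zero in $L^s((0,1]^2)$, for some $s>1$, by dominated convergence. This makes the error uniformly small on the LIL scale (Proposition 3.4).

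2. The block averages are Gaussian. Slepian's inequality shows that their joint limit points along $n=2^k$ are parametrized by the unit ball of a Hilbert space (Lemma 3.6).

3. Along any subsequence on which the normalized block averages converge, the whole score trajectory converges. This gives relative compactness, both inclusions for the cluster set, and the finite-lag reduction (Theorem 3.7 and Corollary 3.8).

Section 2 fixes the model and Section 3 carries out these steps. Sections 4–6 pass from the score to the estimator by the usual Taylor argument, as in Moldavskaya (2026b). Section 7 discusses the scope.

## 2. Weighted empirical risk minimization for long-memory data

### 2.1. Learning model

The input $\{X_t\}_{t\in\mathbb Z}$ is a stationary standard Gaussian sequence with covariance $\rho$. Fix $r\ge0$, write $\mathbf X_t=(X_t,\dots,X_{t-r})$, and let $\mu_r$ be the law of $\mathbf X_0$. The observations are $Z_t=\Phi(\mathbf X_t)$ with $\Phi$ measurable. Given a loss $\ell(\theta;z)$, $\theta\in\Theta\subset\mathbb R^p$, set
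$$
R(\theta)=\mathbb E\,\ell(\theta;Z_0),\qquad W_n=\sum_{t=r+1}^na_t,\qquad \widehat R_n(\theta)=\frac1{W_n}\sum_{t=r+1}^na_t\ell(\theta;Z_t).
$$
Let $\theta_0$ minimize $R$, and let $\widehat\theta_n$ be a measurable minimizer of $\widehat R_n$ over $\Theta$.

### 2.2. Loss gradient and Wiener chaos

Put $g(\mathbf x)=\nabla_\theta\ell(\theta_0;\Phi(\mathbf x))$ and $g_t=g(\mathbf X_t)$. The weighted score is $S_n=\sum_{t=r+1}^na_tg_t$, with $S_n=0$ for $n\le r$. Its linear interpolation to $[0,\infty)$ is denoted by $S(\cdot)$.

The projection of $g_t$ on the $m$th Wiener chaos is a linear combination of Wick products of the variables in the window:
$$
g_t^{[m]}=\sum_{\mathbf j\in\{0,\dots,r\}^m}\beta_{\mathbf j}\,{:}X_{t-j_1}\cdots X_{t-j_m}{:},\qquad \beta_{\mathbf j}\in\mathbb R^p. \tag{2.1}
$$
The low-frequency coefficient is $\mathcal J=\sum_{\mathbf j}\beta_{\mathbf j}$. By (P1) and (F2) below, it equals $\lim_{h\to\infty}\mathbb E[g_0H_m(X_h)]/(m!\rho(h)^m)$, so it does not depend on the representation (2.1).

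### 2.3. Probabilistic assumptions

**(P1) Long memory.** $\rho(h)\sim ch^{-\alpha}L_0(h)$ as $h\to\infty$, with $c>0$, $0<\alpha<1$, and $L_0$ slowly varying and eventually positive.

**(P2) Chaos rank.** $g\in L^2(\mu_r;\mathbb R^p)$, and $g_0$ is orthogonal to the chaoses of orders $0,\dots,m-1$, where $m\ge1$.

**(P3) Weights.** $a_t=t^{-\kappa}L_a(t)>0$ with $L_a$ slowly varying, and
$$
\alpha m<1,\qquad H:=1-\kappa-\alpha m/2>0 .
$$

These conditions are weaker than those of Moldavskaya (2026b). That paper also requires $\mathcal J\ne0$ and $H>1/2$. For $m\ge2$ it adds three conditions, (P4)–(P6), on the spectral density and on $L_a$.

### 2.4. Learning assumptions

The following are the conditions of Moldavskaya (2026b), with her five envelopes merged into one.

**(L1) Identifiability.** $\Theta$ is compact and has $\theta_0$ as an interior point. Outside any neighborhood of $\theta_0$, the infimum of $R$ exceeds $R(\theta_0)$.

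**(L2) Smoothness.** On an open set $\Theta_0$ with $\theta_0\in\Theta_0\subset\Theta$, the function $\ell(\cdot;Z_0)$ is almost surely $C^2$. Derivatives up to order two commute with expectation, and $\nabla R(\theta_0)=0$.

**(L3) Envelope.** For some $\Xi\in L^2(\mu_r)$, the number $\Xi(\mathbf x)$ bounds the absolute value and the Lipschitz constant of $\ell(\cdot;\Phi(\mathbf x))$ on $\Theta$. On $\Theta_0$ it also bounds the norms of the gradient and the Hessian, and the Lipschitz constant of the Hessian.

**(L4) Curvature.** $V=\nabla^2R(\theta_0)$ is positive definite.

### 2.5. Limiting kernels

For $0\le b<1$ and $2a+b<2$, the substitution $x=vy$ on $\{x<y\}$ gives
$$
\int_0^1\!\!\int_0^1(xy)^{-a}|x-y|^{-b}\,dx\,dy=\frac{2\mathrm B(1-a,1-b)}{2-2a-b}<\infty. \tag{2.2}
$$
Let $I_{m,\alpha,\kappa}$ be this integral for $(a,b)=(\kappa,\alpha m)$, and put $\sigma^2=m!\,I_{m,\alpha,\kappa}$.

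Let $\mathfrak H$ be the real Hilbert space of functions $\xi\in L^2(\mathbb R;\mathbb C)$ with $\xi(-\omega)=\overline{\xi(\omega)}$. With $c_\alpha=2\Gamma(\alpha)\cos(\pi\alpha/2)$, define
$$
e_x(\omega)=c_\alpha^{-1/2}|\omega|^{(\alpha-1)/2}e^{ix\omega},\qquad
Q_u(\omega_1,\dots,\omega_m)=\frac1\sigma\int_0^ux^{-\kappa}\prod_{j=1}^me_x(\omega_j)\,dx .
$$
These are the kernels $Q_u^{(m,\alpha,\kappa)}$ of Moldavskaya (2026a,b). Lemma 3.5 shows that $Q_1\in L^2(\mathbb R^m)$, and a change of variable gives $Q_{\lambda u}(\omega)=\lambda^{H+m/2}Q_u(\lambda\omega)$ for $\lambda>0$. For $\xi\in\mathfrak H$ put $\varphi_\xi(u)=\langle Q_u,\xi^{\otimes m}\rangle$. Then
$$
\varphi_\xi(\lambda u)=\lambda^H\varphi_{\xi_\lambda}(u),\qquad \xi_\lambda(\omega):=\lambda^{-1/2}\xi(\omega/\lambda), \tag{2.3}
$$
and $\xi\mapsto\xi_\lambda$ is unitary. Finally, set
$$
\mathcal K_T=\{\varphi_\xi|_{[0,T]}:\|\xi\|\le1\},\qquad
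\mathcal C=\{\varphi_\xi(1):\|\xi\|\le1\},\qquad
\Lambda=\sup_{\|\xi\|\le1}|\varphi_\xi(1)| .
$$

### 2.6. Standard tools

Besides the chaos decomposition, we use four textbook facts.

**(F1) Regular variation** (Bingham, Goldie and Teugels, 1987, Section 1.5). Let $v_n$ be eventually positive and regularly varying with index $\gamma$. If $k_n/n\to\lambda\in(0,\infty)$, then $v_{k_n}/v_n\to\lambda^\gamma$. If $\gamma>0$, then $\max_{k\le n}|v_k|\sim v_n$. If $\gamma<0$, then $\sup_{k\ge n}v_k\sim v_n$.

**(F2) Wick products** (Janson, 1997, Chapter 3). For centered jointly Gaussian variables,
$$
\mathbb E\bigl[{:}U_1\cdots U_m{:}\;{:}U_1'\cdots U_m'{:}\bigr]=\sum_{\pi\in\mathfrak S_m}\prod_{i=1}^m\mathbb E[U_iU'_{\pi(i)}].
$$
If $\operatorname{Var}U=\tau^2>0$, then ${:}U^m{:}=\tau^mH_m(U/\tau)$.

**(F3) Hypercontractivity** (Janson, 1997, Chapter 5). If $Y$ lies in the $m$th chaos and $q\ge2$, then $\|Y\|_q\le(q-1)^{m/2}\|Y\|_2$.

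**(F4) Slepian's inequality** (Slepian, 1962). Let $(U_i)$ and $(U_i')$ be centered Gaussian sequences with unit variances and $\mathbb EU_iU_j\le\mathbb EU_i'U_j'$ for all $i,j$. Then $\mathbb P(U_i\le x_i\ \forall i)\le\mathbb P(U_i'\le x_i\ \forall i)$ for all real $x_i$.

## 3. Block averaging for the weighted learning score

Throughout this section (P1)–(P3) hold, and $g$ may be any function satisfying (P2). The integer $n$ is large enough that $n>r$ and $\rho(n)>0$. The letter $N$ always denotes a power of two. Constants $C$ do not depend on $n$, $N$, $K$, $x$ or $y$.

### 3.1. Covariance structure and the variance scale

By (P3) we can fix $\alpha'>\alpha$ and $\kappa'>\max(\kappa,0)$ with $\alpha'm<1$ and $2\kappa'+\alpha'm<2$. These inequalities are strict, so (2.2) gives an $s>1$ such that
$$
D(x,y):=(xy)^{-\kappa'}|x-y|^{-\alpha'm}\in L^s((0,1]^2).
$$

We rescale time to $x\in(0,1]$ by setting
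$$
w_n(x)=\frac{a_{\lceil nx\rceil}}{a_n},\qquad X_n^j(x)=\frac{X_{\lceil nx\rceil-j}}{\sqrt{\rho(n)}}\quad(0\le j\le r),\qquad b_n=na_n\rho(n)^{m/2}.
$$
Applying (F1) to $t^{\kappa'}a_t$ and to $(1+h)^{\alpha'}\rho(h)$ gives
$$
w_n(x)\le Cx^{-\kappa'},\qquad \frac{|\rho(h)|}{\rho(n)}\le C\Bigl(\frac{n}{1+|h|}\Bigr)^{\alpha'}\quad(|h|\le2n). \tag{3.1}
$$
Also $w_n(x)\to x^{-\kappa}$ pointwise, and hence in $L^1(0,1]$. In particular, $W_n\sim na_n/(1-\kappa)$.

For a step function $f$ on $(0,1]$, put $\zeta_n(f)=\int_0^1f(x)X_n^0(x)\,dx$. Divide $(0,1]$ into the $K$ blocks $((i-1)/K,i/K]$, and let $\chi_x^K$ be $K$ times the indicator of the block containing $x$. The *block average* is
$$
\overline X_{n,K}(x)=\zeta_n(\chi_x^K).
$$

Averaging over a block preserves a power bound. For $0<\gamma<1$ and $x\neq y$,
$$
\int_0^1\chi_x^K(z)\,|z-y|^{-\gamma}\,dz\le C_\gamma|x-y|^{-\gamma}. \tag{3.2}
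$$
Indeed, if $|x-y|\ge2/K$, then $|z-y|\ge|x-y|/2$ on the block. Otherwise the left side is at most $K\int_{|v|\le3/K}|v|^{-\gamma}dv=CK^\gamma$, and $K<2/|x-y|$.

**Lemma 3.1 (Common limiting covariance).** *Let each of $U,U'$ be one of the processes $X_n^0,\dots,X_n^r,\overline X_{n,K}$. For $x\ne y$,*
$$
|\mathbb E\,U(x)U'(y)|\le C|x-y|^{-\alpha'},\qquad \mathbb E\,U(x)U'(y)\to|x-y|^{-\alpha}\quad\text{as }\min(n,K)\to\infty .
$$

*Proof.* We have $\mathbb E X_n^i(x)X_n^j(y)=\rho(h)/\rho(n)$ for an integer $h$ with $|h-n(x-y)|\le r+1$ and $|h|\le 2n$. Thus $n|x-y|\le(r+1)(1+|h|)$, and (3.1) gives the bound. Using (3.2) once or twice extends it to block averages.

By (F1), $\mathbb EX_n^i(x_n)X_n^j(y_n)\to|x-y|^{-\alpha}$ whenever $x_n\to x$ and $y_n\to y$. The blocks containing $x$ and $y$ shrink to these points as $K\to\infty$, so the averaged covariances have the same limit. ∎

Since $T_n=b_n\int_0^1w_n(x)\,{:}X_n^0(x)^m{:}\,dx$, the lemma, (F2) and dominated convergence give
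$$
B_n\sim\sigma b_n,\qquad \operatorname{Var}\zeta_n(f)\to\int_0^1\!\!\int_0^1f(x)f(y)|x-y|^{-\alpha}\,dx\,dy. \tag{3.3}
$$
Hence $A_n$ is regularly varying with index $H>0$.

### 3.2. A maximal inequality and the higher chaoses

The next lemma is dyadic chaining, stated in terms of the covariance kernel.

**Lemma 3.2 (Maximal inequality).** *Let $Y(x)$, $x\in(0,1]$, be a real square-integrable process that is constant on each interval of a finite deterministic partition. Put $\Sigma(x,y)=\mathbb EY(x)Y(y)$ and $M=\sup_{u\le1}|\int_0^uY(x)\,dx|$. Then*
$$
\|M\|_2\le C_s\|\Sigma\|_{L^s}^{1/2}.
$$
*If every $Y(x)$ lies in the $m$th chaos, then $\|M\|_q\le C_s\,q^{m/2}\|\Sigma\|_{L^s}^{1/2}$ for all $q\ge2$.*

*Proof.* Let $\mathcal I_i$ be the family of dyadic subintervals of $(0,1]$ of length $2^{-i}$. Up to a null set, $(0,u]$ is a disjoint union of at most one interval from each $\mathcal I_i$. Therefore $M\le\sum_{i\ge0}\bigl(\sum_{I\in\mathcal I_i}(\int_IY)^2\bigr)^{1/2}$. The triangle inequalities in $L^q$ and $L^{q/2}$ give
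$$
\|M\|_q\le\sum_{i\ge0}\Bigl(\sum_{I\in\mathcal I_i}\Bigl\|\int_IY\Bigr\|_q^2\Bigr)^{1/2}.
$$
The squares $I\times I$, $I\in\mathcal I_i$, have total area $2^{-i}$. By Hölder's inequality,
$$
\sum_{I\in\mathcal I_i}\Bigl\|\int_IY\Bigr\|_2^2=\sum_{I\in\mathcal I_i}\iint_{I\times I}\Sigma\le2^{-i(1-1/s)}\|\Sigma\|_{L^s}.
$$
Sum the geometric series, using (F3) for the second assertion. ∎

The next lemma removes the higher chaoses when $d=m$, and is a weighted strong law when $d=0$. The covariance bound in its proof is that of Arcones (1994, Lemma 1), also used by Moldavskaya (2026b).

**Lemma 3.3 (Higher chaoses).** *Let $0\le d\le m$ and $F\in L^2(\mu_r)$. If $F_t=F(\mathbf X_t)$ is orthogonal to the chaoses of orders $0,\dots,d$, then*
$$
\max_{k\le n}\Bigl|\sum_{t=1}^ka_tF_t\Bigr|=o\bigl(na_n\rho(n)^{d/2}\bigr)\qquad\text{a.s.}
$$

*Proof.* Let $E_t$ be the span of $X_t,\dots,X_{t-r}$ in $L^2$. Let $P_h:E_h\to E_0$ be the orthogonal projection, and let $\vartheta_h\le1$ be its norm. Unit vectors of $E_t$ can be written as combinations of $X_t,\dots,X_{t-r}$ with bounded coefficients, uniformly in $t$ by stationarity. Hence $\vartheta_h\le C\max_{|v|\le r}|\rho(h+v)|$.

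The $j$th chaos kernel of $F_t$ lies in $E_t^{\otimes j}$, and the projection $P_h^{\otimes j}$ of $E_h^{\otimes j}$ to $E_0^{\otimes j}$ has norm $\vartheta_h^j$. Fix $\beta$ with $\alpha d<\beta<\min\{\alpha(d+1),\alpha'm\}$. Summing over $j>d$ gives
$$
|\mathbb EF_0F_h|\le\vartheta_h^{d+1}\,\mathbb EF_0^2\le C(1+|h|)^{-\beta}.
$$
The process $Y(x)=w_n(x)F_{\lceil nx\rceil}$ therefore has $|\Sigma|\le Cn^{-\beta}D$. By Lemma 3.2,
$$
\frac{\mathbb E\max_{k\le n}|\sum_{t=1}^ka_tF_t|^2}{(na_n)^2\rho(n)^d}\le Cn^{-\beta}\rho(n)^{-d}.
$$
The right side is summable over powers of two, which proves the claim along them. For $N/2<n\le N$, use the monotonicity of the maximum and (F1). ∎

### 3.3. Almost-sure reduction to block averages

**Proposition 3.4 (Block reduction).** *There are deterministic numbers $\varepsilon_K\to0$ such that, almost surely, for every $K$,*
$$
\limsup_{N\to\infty}\;L_N^{-m/2}\sup_{0\le u\le1}\Bigl\|\frac{S(Nu)}{b_N}-\mathcal J\int_0^uw_N(x)\,{:}\overline X_{N,K}(x)^m{:}\,dx\Bigr\|\le\varepsilon_K .
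$$

*Proof.* We work with one coordinate at a time, so assume $p=1$. Since $b_N\to\infty$, we may add the terms $t=1,\dots,r$ to the score. By Lemma 3.3 with $d=m$, we may replace $g_t$ by $g_t^{[m]}$. Because $\mathcal J=\sum\beta_{\mathbf j}$, the expression inside the norm then equals $\int_0^uY_{N,K}(x)\,dx$, where
$$
Y_{n,K}=w_n\sum_{\mathbf j}\beta_{\mathbf j}\bigl({:}X_n^{j_1}\cdots X_n^{j_m}{:}-{:}(\overline X_{n,K})^m{:}\bigr).
$$

Let $\Sigma_{n,K}$ be the covariance kernel of $Y_{n,K}$. The covariance of one parenthesis at $x$ with another at $y\ne x$ consists of four terms, with signs $+,-,-,+$. By (F2) and Lemma 3.1, each term is bounded by $C|x-y|^{-\alpha'm}$, and all four tend to the same limit $m!|x-y|^{-\alpha m}$ as $\min(n,K)\to\infty$. With (3.1), this shows that $|\Sigma_{n,K}|\le CD$ and that $\Sigma_{n,K}\to0$ off the diagonal. By dominated convergence,
$$
\delta_K:=\limsup_{n\to\infty}\|\Sigma_{n,K}\|_{L^s}^{1/2}\longrightarrow0\qquad(K\to\infty).
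$$

Now apply Lemma 3.2 and Markov's inequality with $q=L_N$. For large $N$,
$$
\mathbb P\Bigl(\sup_{u\le1}\Bigl|\int_0^uY_{N,K}\Bigr|>e\,C_sL_N^{m/2}\|\Sigma_{N,K}\|_{L^s}^{1/2}\Bigr)\le e^{-L_N}=(\log N)^{-2}.
$$
This is summable over powers of two. The Borel–Cantelli lemma gives the claim with $\varepsilon_K=e\,C_s\delta_K$. ∎

### 3.4. Limit points of the block averages

For a real step function $f$ on $(0,1]$, put $\widehat f(\omega)=\int_0^1f(x)e_x(\omega)\,dx$. The next lemma translates block averages into the notation of Section 2.5.

**Lemma 3.5 (Identification of the kernels).** *For step functions $f_1,f_2$, we have $\widehat f_1,\widehat f_2\in\mathfrak H$ and*
$$
\langle\widehat f_1,\widehat f_2\rangle=\int_0^1\!\!\int_0^1f_1(x)f_2(y)|x-y|^{-\alpha}\,dx\,dy. \tag{3.4}
$$
*Moreover, $\|Q_1\|^2=1/m!$, and for $\xi\in\mathfrak H$ and $0\le u\le1$,*
$$
\varphi_\xi^K(u):=\frac1\sigma\int_0^ux^{-\kappa}\langle\widehat\chi_x^K,\xi\rangle^m\,dx\longrightarrow\varphi_\xi(u)\qquad(K\to\infty). \tag{3.5}
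$$

*Proof.* For $x\ne y$ and $\tau>0$,
$$
\int_{-\tau}^\tau e_x(\omega)\overline{e_y(\omega)}\,d\omega=\frac2{c_\alpha}|x-y|^{-\alpha}\int_0^{\tau|x-y|}v^{\alpha-1}\cos v\,dv .
$$
The last integral is a bounded function of its upper limit and tends to $c_\alpha/2$. Integrate against $f_1(x)f_2(y)$ and let $\tau\to\infty$. The case $f_1=f_2$ gives square integrability, and the general case gives (3.4).

Put $Q_u^K=\sigma^{-1}\int_0^ux^{-\kappa}(\widehat\chi_x^K)^{\otimes m}dx$, so that $\varphi_\xi^K(u)=\langle Q_u^K,\xi^{\otimes m}\rangle$. Since $e_x(\omega)$ is continuous in $x$ for $\omega\neq0$, we have $Q_u^K\to Q_u$ almost everywhere. By (3.4), (3.2) and dominated convergence,
$$
\sigma^2\langle Q_u^K,Q_u^{K'}\rangle=\int_0^u\!\!\int_0^u\frac{\langle\widehat\chi_x^K,\widehat\chi_y^{K'}\rangle^m}{(xy)^\kappa}\,dx\,dy\longrightarrow\int_0^u\!\!\int_0^u\frac{|x-y|^{-\alpha m}}{(xy)^\kappa}\,dx\,dy
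$$
as $K,K'\to\infty$. Thus $(Q_u^K)_K$ is Cauchy in $L^2(\mathbb R^m)$, and its limit is $Q_u$. Both remaining assertions follow. ∎

Let $\mathcal F$ be the set of rational linear combinations of the indicators $\mathbf 1_{(0,v]}$, $v\in\mathbb Q\cap(0,1]$. It is countable and contains every $\chi_x^K$. For a fixed sample path, say that a sequence of powers of two tending to infinity has *profile* $\xi\in\mathfrak H$ if, along it,
$$
\zeta_N(f)/\sqrt{L_N}\longrightarrow\langle\widehat f,\xi\rangle\qquad\text{for all }f\in\mathcal F .
$$

The following is a weak form of the Gaussian compact LIL; compare Oodaira (1973), Carmona and Kôno (1976) and Mangano (1976). We include the classical argument. Its scalar part is of the type studied by Pickands (1967), and the passage from the sphere to the ball follows the idea of Finkelstein (1971).

**Lemma 3.6 (Gaussian profiles).** *Almost surely, both of the following hold.*

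*(a) Every sequence of powers of two tending to infinity has a subsequence with a profile $\xi$, $\|\xi\|\le1$.*

*(b) Every $\xi$ with $\|\xi\|\le1$ is a profile of some sequence.*

*Proof.* We first show that, for each $f\in\mathcal F$,
$$
\limsup_{N\to\infty}\zeta_N(f)/\sqrt{L_N}=\|\widehat f\|\qquad\text{a.s.} \tag{3.6}
$$
Let $f\ne0$. Then $\widehat f\neq0$ by uniqueness of Fourier transforms, and $\operatorname{Var}\zeta_N(f)\to\|\widehat f\|^2$ by (3.3) and (3.4). For large $k$, let $\eta_k$ be $\zeta_{2^k}(f)$ divided by its standard deviation. Since $L_{2^k}\sim2\log k$, we must show that $\limsup\eta_k/\sqrt{2\log k}=1$.

The upper bound follows from $\mathbb P(\eta_k>x)\le e^{-x^2/2}$ and the Borel–Cantelli lemma. For the lower bound, let $N\le N'$ be large. By (3.1), and by (F1) applied to $n^{\alpha/2}\rho(n)$,
$$
|\mathbb E\,\zeta_N(f)\zeta_{N'}(f)|\le\frac{\|f\|_\infty^2\sum_{|h|\le N'}|\rho(h)|}{N'\sqrt{\rho(N)\rho(N')}}\le C\sqrt{\frac{\rho(N')}{\rho(N)}}\le C\Bigl(\frac N{N'}\Bigr)^{\alpha/4}.
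$$
Given $\epsilon\in(0,1)$, we can therefore choose an integer $l$ with $\mathbb E\eta_{li}\eta_{lj}\le\epsilon$ for all distinct $i,j\ge1$. Let $G_0,G_1,\dots$ be independent standard normal variables, and put $x_i=(1-\epsilon)\sqrt{2\log i}$. By (F4), for every $i_0\ge1$,
$$
\mathbb P(\eta_{li}\le x_i\ \ \forall i\ge i_0)\le\mathbb P\bigl(\sqrt\epsilon\,G_0+\sqrt{1-\epsilon}\,G_i\le x_i\ \ \forall i\ge i_0\bigr).
$$
The right side is zero, because $\limsup G_i/\sqrt{2\log i}=1$ by the Borel–Cantelli lemmas and $\sqrt{1-\epsilon}>1-\epsilon$. Since $\log(li)\sim\log i$ and $\epsilon$ is arbitrary, (3.6) follows.

Fix a path on which (3.6) holds for all $f\in\mathcal F$. Let $\mathfrak H_0$ be the closure of $\{\widehat f:f\in\mathcal F\}$, an infinite-dimensional subspace of $\mathfrak H$.

(a) By (3.6) for $\pm f$ and a diagonal argument, there is a subsequence along which $\zeta_N(f)/\sqrt{L_N}$ converges for every $f\in\mathcal F$. The limit is $\mathbb Q$-linear in $f$ and is at most $\|\widehat f\|$ in absolute value. It extends to a linear functional of norm at most one on $\mathfrak H_0$, and the Riesz theorem supplies $\xi$.

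(b) Let $f\in\mathcal F\setminus\{0\}$, and apply (a) to a sequence attaining (3.6). The resulting profile satisfies $\langle\widehat f,\xi\rangle=\|\widehat f\|$ and $\|\xi\|\le1$, so $\xi=\widehat f/\|\widehat f\|$. These vectors are dense in the unit sphere of $\mathfrak H_0$.

The set of profiles is weakly closed, because the limit points of a sequence in the metrizable space $\mathbb R^{\mathcal F}$ form a closed set. In infinite dimension the weak closure of the unit sphere is the unit ball. So every vector in the unit ball of $\mathfrak H_0$ is a profile. Finally, whether $\xi\in\mathfrak H$ is a profile depends only on its projection on $\mathfrak H_0$. ∎

### 3.5. Consequences for the weighted learning score

**Theorem 3.7 (Functional LIL for the score).** *Assume (P1)–(P3), and let $T>0$. Almost surely, the sequence $S(n\,\cdot)/A_n$ is relatively compact in $C([0,T];\mathbb R^p)$, and its cluster set is $\mathcal J\mathcal K_T$.*

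*Proof.* Fix a path on which Proposition 3.4 and Lemma 3.6 hold. We claim that, along any sequence with profile $\xi$,
$$
S(Nu)/A_N\longrightarrow\mathcal J\varphi_\xi(u)\qquad\text{uniformly for }0\le u\le1. \tag{3.7}
$$

Fix $K$. Each of the $K$ block averages $U=\overline X_{N,K}(x)$ satisfies $U/\sqrt{L_N}\to\langle\widehat\chi_x^K,\xi\rangle$, and its variance is bounded in $N$ by (3.3). By (F2), ${:}U^m{:}-U^m$ is a polynomial in $U$ of degree less than $m$ with bounded coefficients. Hence
$$
L_N^{-m/2}\,{:}\overline X_{N,K}(x)^m{:}\longrightarrow\langle\widehat\chi_x^K,\xi\rangle^m\qquad\text{uniformly in }x .
$$
Since $w_N\to x^{-\kappa}$ in $L^1$, Proposition 3.4 yields
$$
\limsup_N\ \sup_{0\le u\le1}\Bigl\|\frac{S(Nu)}{\sigma b_NL_N^{m/2}}-\mathcal J\varphi_\xi^K(u)\Bigr\|\le\frac{\varepsilon_K}\sigma
$$
along our sequence. As $\varepsilon_K\to0$, the normalized trajectories are Cauchy in the uniform norm. Their limit is $\lim_K\mathcal J\varphi_\xi^K$, which equals $\mathcal J\varphi_\xi$ by (3.5). In particular, this function is continuous. Since $A_N\sim\sigma b_NL_N^{m/2}$, (3.7) follows.

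For general $n$, let $N=N(n)$ be the least power of two with $N\ge nT$. For large $n$ we have $n/N\in[1/(2T),1/T]$. Suppose that, along some sequence $n\to\infty$, the ratio $n/N$ tends to $\lambda$ and $N(n)$ has profile $\xi$. Then (3.7), (F1) and (2.3) give, uniformly for $0\le u\le T$,
$$
\frac{S(nu)}{A_n}=\frac{A_N}{A_n}\cdot\frac{S\bigl(N\cdot nu/N\bigr)}{A_N}\longrightarrow\lambda^{-H}\mathcal J\varphi_\xi(\lambda u)=\mathcal J\varphi_{\xi_\lambda}(u). \tag{3.8}
$$
By Lemma 3.6(a), every sequence $n\to\infty$ has a subsequence of this kind with $\|\xi\|\le1$. This proves relative compactness and shows that all cluster points lie in $\mathcal J\mathcal K_T$.

Conversely, let $\|\xi\|\le1$. By Lemma 3.6(b), choose a sequence of $N$ with profile $\xi$, and put $n=\lfloor N/T\rfloor$. Then $N(n)=N$ eventually, and (3.8) holds with $\lambda=1/T$. Since $\xi\mapsto\xi_{1/T}$ maps the unit ball onto itself, every element of $\mathcal J\mathcal K_T$ is a cluster point. ∎

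We shall use repeatedly that a continuous map sends a relatively compact sequence to a relatively compact sequence, and its cluster set onto the new cluster set.

**Corollary 3.8 (Finite-lag reduction and scalar LIL).** *Assume (P1)–(P3). Almost surely, $\max_{k\le n}\|S_k-\mathcal JT_k\|=o(A_n)$, and $T_n/A_n$ is bounded with cluster set $\mathcal C$.*

*Proof.* The functions $g_t-\mathcal JH_m(X_t)$ and $H_m(X_t)$ satisfy (P2), with low-frequency coefficients $0$ and $1$. Apply Theorem 3.7 to each with $T=1$. In the first case the cluster set is $\{0\}$, so the trajectories tend to zero uniformly. In the second case, evaluate at $u=1$. The first $r$ terms of $T_n$ are negligible because $A_n\to\infty$. ∎

## 4. Exact LIL for the learning error

In Sections 4–6 we assume (P1)–(P3) and (L1)–(L4). Write
$$
\Delta_n=\widehat\theta_n-\theta_0,\qquad q_0=V^{-1}\mathcal J,\qquad r_n=A_n/W_n .
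$$

**Proposition 4.1 (Consistency and linearization).** *Almost surely, $\Delta_n\to0$, and there are matrices $\overline V_n\to V$ such that $W_n\Delta_n=-\overline V_n^{-1}S_n$ for all large $n$.*

*Proof.* For $F\in L^2(\mu_r)$, put $\mathbb P_nF=W_n^{-1}\sum_{t=r+1}^na_tF(\mathbf X_t)$. Lemma 3.3 with $d=0$, together with $W_n\sim na_n/(1-\kappa)$, shows that $\mathbb P_nF\to\mathbb EF(\mathbf X_0)$ almost surely. Apply this to $\Xi$, to the entries of the Hessian of the loss at $\theta_0$, and to the loss at each point of a countable dense subset of $\Theta$.

The functions $\widehat R_n$ have Lipschitz constants at most $\mathbb P_n\Xi=O(1)$, and $R$ is Lipschitz. Hence $\widehat R_n\to R$ uniformly on $\Theta$. Since $R(\widehat\theta_n)-R(\theta_0)\le2\sup_\Theta|\widehat R_n-R|$, condition (L1) gives $\Delta_n\to0$.

For large $n$, the segment from $\theta_0$ to $\widehat\theta_n$ therefore lies in $\Theta_0$, and
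$$
0=\nabla\widehat R_n(\widehat\theta_n)=\frac{S_n}{W_n}+\overline V_n\Delta_n,\qquad \overline V_n:=\int_0^1\nabla^2\widehat R_n(\theta_0+v\Delta_n)\,dv .
$$
Finally, $\|\overline V_n-\nabla^2\widehat R_n(\theta_0)\|\le\|\Delta_n\|\,\mathbb P_n\Xi\to0$ and $\nabla^2\widehat R_n(\theta_0)\to V$. By (L4), $\overline V_n$ is eventually invertible. ∎

**Theorem 4.2 (Bahadur representation).** *Almost surely,*
$$
\Delta_n=-W_n^{-1}V^{-1}S_n+o(r_n)=-W_n^{-1}q_0T_n+o(r_n),\qquad\|\Delta_n\|=O(r_n).
$$

*Proof.* Corollary 3.8 gives $S_n=\mathcal JT_n+o(A_n)=O(A_n)$. Substitute this into Proposition 4.1 and use $\overline V_n^{-1}\to V^{-1}$. ∎

**Theorem 4.3 (Exact LIL and cluster geometry).** *Almost surely, the cluster set of $\Delta_n/r_n$ is $-q_0\,\mathcal C$, and for every $v\in\mathbb R^p$,*
$$
\limsup_{n\to\infty}\frac{W_n\|\widehat\theta_n-\theta_0\|}{B_nL_n^{m/2}}=\|q_0\|\Lambda,\qquad
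\limsup_{n\to\infty}\frac{W_n|v^\top(\widehat\theta_n-\theta_0)|}{B_nL_n^{m/2}}=|v^\top q_0|\Lambda .
$$
*In particular, $v^\top\Delta_n=o(r_n)$ if $v^\top q_0=0$. For $m=1$ we have $\Lambda=1$.*

*Proof.* By Theorem 4.2, $\Delta_n/r_n=-q_0T_n/A_n+o(1)$. Now apply Corollary 3.8. For $m=1$, Lemma 3.5 gives $\Lambda=\|Q_1\|=1$. ∎

**Remark 4.4 (Parity).** The set $\mathcal C$ is compact, being the cluster set of a bounded sequence. The map $\xi\mapsto\varphi_\xi(1)$ is homogeneous of degree $m$, and by (3.5) it is nonnegative when $m$ is even. Thus $\mathcal C=[0,\Lambda]$ for even $m$, and $\mathcal C=[-\Lambda,\Lambda]$ for odd $m$.

## 5. Functional LIL for the learning trajectory

Put $\Gamma_k=W_k\Delta_k$ for $k>r$, and $\Gamma_k=0$ for $0\le k\le r$. Let $\mathcal E_n$ and $\mathcal D_n$ be the piecewise linear functions with $\mathcal E_n(k/n)=\Gamma_k$ for $k\ge0$ and $\mathcal D_n(k/n)=\Delta_k/r_n$ for $k>r$.

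**Theorem 5.1 (Learning trajectory and learning curve).** *Let $m\ge1$ and $0<\epsilon<T$. Almost surely, both of the following hold.*

*(a) The sequence $\mathcal E_n/A_n$ is relatively compact in $C([0,T];\mathbb R^p)$, with cluster set*
$$
\bigl\{u\mapsto-q_0\langle Q_u,\xi^{\otimes m}\rangle:\|\xi\|\le1\bigr\}.
$$

*(b) The sequence $\mathcal D_n$ is relatively compact in $C([\epsilon,T];\mathbb R^p)$, with cluster set*
$$
\bigl\{u\mapsto-u^{\kappa-1}q_0\langle Q_u,\xi^{\otimes m}\rangle:\|\xi\|\le1\bigr\}.
$$

*Proof.* By Theorem 4.2, $\Gamma_k+V^{-1}S_k=o(A_k)$ and $\Gamma_k=O(A_k)$. Since $A_k$ is regularly varying with positive index, (F1) gives
$$
\max_{k\le Tn+1}\|\Gamma_k+V^{-1}S_k\|=o(A_n),\qquad\max_{k\le Tn+1}\|\Gamma_k\|=O(A_n).
$$
The first estimate and Theorem 3.7 prove (a).

For (b), write $\Delta_k/r_n=(W_n/W_k)\,\Gamma_k/A_n$. By (F1), $W_n/W_k=u^{\kappa-1}+o(1)$ uniformly for $u\in[\epsilon,T]$ and $|k-nu|\le1$. With the second estimate, this gives $\mathcal D_n(u)=u^{\kappa-1}\mathcal E_n(u)/A_n+o(1)$ uniformly on $[\epsilon,T]$. Now apply (a). ∎

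## 6. Learning rates and excess risk

Put $\mathcal W=(1-\kappa)\sqrt{m!\,I_{m,\alpha,\kappa}}\;\Lambda$.

**Corollary 6.1 (Explicit rates).** *Almost surely,*
$$
\limsup_{n\to\infty}\frac{\|\widehat\theta_n-\theta_0\|}{(n^{-\alpha}L_0(n)L_n)^{m/2}}=c^{m/2}\|V^{-1}\mathcal J\|\,\mathcal W,
$$
$$
\limsup_{n\to\infty}\frac{R(\widehat\theta_n)-R(\theta_0)}{(n^{-\alpha}L_0(n)L_n)^m}=\frac{c^m}2\,\mathcal J^\top V^{-1}\mathcal J\;\mathcal W^2 .
$$

*Proof.* By (3.3) and $W_n\sim na_n/(1-\kappa)$, we have $r_n\sim(1-\kappa)\sigma(\rho(n)L_n)^{m/2}$. The first formula is therefore Theorem 4.3. Taylor's formula and Theorem 4.2 give
$$
R(\widehat\theta_n)-R(\theta_0)=\tfrac12\Delta_n^\top V\Delta_n+o(r_n^2)=\tfrac12\,\mathcal J^\top V^{-1}\mathcal J\,(T_n/W_n)^2+o(r_n^2).
$$
The second formula now follows from Corollary 3.8. ∎

## 7. Discussion

Corollary 3.8 and Sections 4–6 contain Theorems 3.3, 4.2, 4.3, 5.1, 5.2, 6.2 and 6.3 of Moldavskaya (2026b). Theorem 3.7 contains the weighted LIL on which that paper relies. Its remaining theorem, on minimizing $\mathcal W$ over $\kappa$ when $m=1$, is a separate deterministic calculation that we do not revisit.

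The proof is shorter mainly because the approximating variables are averages of the observed sequence. Their covariances with the score come directly from $\rho$, so the discrete sums are never Fourier transformed. This removes the spectral kernel estimates, and with them conditions (P4)–(P6). In addition, (3.7) determines the limit of the trajectory from the limit of the Gaussian input. Compactness and the two inclusions then need no separate estimates for the nonlinear sums.

The exponent $\kappa$ is restricted only through the integrability of $D$. The resulting range $2\kappa+\alpha m<2$ is exactly the range in which $I_{m,\alpha,\kappa}$ is finite, and hence the whole range in which the kernels $Q_u$ are defined. We make no claim when $\alpha m\ge1$ or $2\kappa+\alpha m\ge2$. When $\mathcal J=0$, our results give $\widehat\theta_n-\theta_0=o(r_n)$ almost surely but do not identify the smaller scale.
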